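# Provable Generalization Gap between Nesterov's Method and the Heavy Ball Method in Label-Noise Training of Over-Parameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized network can fit its training data in many ways, and gradient noise affects which fit is selected. Under label noise, gradient descent drifts among the interpolators so as to reduce the trace of the neural tangent kernel (NTK). At small learning rates, heavy ball (HB) momentum is known to leave this bias unchanged. However, it has remained open whether Nesterov's accelerated gradient (NAG) method selects different solutions, and whether this can affect sample complexity. We answer both questions affirmatively. From the residual dynamics of the discrete methods, we derive their exact small-noise limit for every smooth model, near interpolators where the NTK is nonsingular and the hyper-parameters are stable. HB always penalizes a convex function of the NTK, whereas the gradient correction of NAG produces a concave log-determinant. We then turn this difference into an exponential separation. For a sparse regression problem with $d$ standardized Gaussian features, NAG trains a diagonal linear network to learn every $r$-sparse target from $O(r\log^3 d)$ samples. In the same limit, HB needs $\Omega(d)$ samples for $r=2$, whichever stable learning rate and momentum it uses.

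## 1 Introduction

First-order methods do more than minimize the training loss of a neural network. When parameters outnumber samples, they also choose one of many global minima, and the test error depends on that choice. Label noise, which perturbs the labels afresh at each step, is a standard setting in which the choice can be analyzed. There, stochastic gradient descent (SGD) first fits the data and then moves slowly towards interpolators with a smaller Hessian trace [Blanc et al., 2020; Damian et al., 2021; Li et al., 2022].

In practice, SGD is usually combined with the heavy ball (HB) method [Polyak, 1964] or Nesterov's accelerated gradient (NAG) method [Nesterov, 1983]. Existing theory suggests that momentum has little effect on the slow motion. Damian et al. [2021] found that HB has a regularizer of the same form as SGD. R. Wang et al. [2024] proved that HB and SGD have identical limiting dynamics at small learning rates. Neither work covers NAG, which leaves the following problem.

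> *Can the form of momentum change the implicit regularization of gradient noise, and can the change reduce the number of samples needed to learn?*

Our approach comes from the analysis of training speed by Liu et al. [2024]. They transferred the high-resolution equations of Shi et al. [2022] from the weights to the residuals. There, the gradient correction of NAG becomes a friction proportional to the neural tangent kernel (NTK). We apply this idea to the fluctuations that persist after the data are fitted. Label noise excites the residuals through the same kernel, so under NAG the strongly excited directions are also strongly damped. As a result, large kernel eigenvalues incur only a logarithmic penalty. We make three contributions.

- Firstly, we prove that the discrete iterates of both methods follow an explicit gradient flow on the set of interpolators as the noise level vanishes. The learning rate and momentum stay fixed, and the kernel is free to move. The regularizer of NAG contains a log-determinant that HB cannot produce.
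- Secondly, we give a sparse regression problem on which HB needs $\Omega(d)$ samples for all stable hyper-parameters. Basis pursuit and noiseless gradient flow fail on it as well.
- Finally, we prove that NAG learns every $r$-sparse target of this problem from $O(r\log^3d)$ samples. Its regularizer is non-convex, so we analyze the whole trajectory, starting from the all-ones initialization.

## 2 Related Works

### 2.1 Momentum methods

Several works compare the solutions of HB with those of gradient descent. B. Wang et al. [2022] showed that momentum preserves the max-margin bias on separable data. Jelassi and Li [2022], Ghosh et al. [2023] and Papazov et al. [2024] identified settings in which HB regularizes more favorably. These results do not separate HB from NAG.

On quadratic losses, the two methods are known to respond differently to noise. Gitman et al. [2019] studied the stationary covariance of a family containing both, and J.-N. Wang et al. [2026] compared their data efficiency in large-batch training. A quadratic loss has constant curvature, so the drift studied here does not arise there.

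### 2.2 Label noise and sparse regression

HaoChen et al. [2021] and Li et al. [2022] proved that label-noise SGD recovers sparse targets from isotropic features. The latter work described the slow motion using the theory of Katzenberger [1991]. Li et al. [2025] showed that the preconditioner of Adam changes the regularizer. Our change of regularizer needs no preconditioner. Table 1 summarizes the comparison.

**Table 1:** Results under label noise. Here $H$ is the NTK and $\Lambda$ is the stability threshold of the method.

| | Method | Regularizer | Samples for sparse regression |
|---|---|---|---|
| Li et al. [2022] | SGD | $\operatorname{tr}H$ | $O(r\log d)$, isotropic features |
| Damian et al. [2021] | SGD, HB | $-\log\det(I-H/\Lambda)$ | – |
| R. Wang et al. [2024] | HB | same as SGD | – |
| Li et al. [2025] | Adam | $\operatorname{tr}\,(\operatorname{Diag}\nabla^2\ell)^{1/2}$ | empirical gain over SGD |
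| **This work** | HB | Eq. (6) | $\Omega(d)$, correlated features |
| **This work** | **NAG** | **Eq. (7)** | $O(r\log^3d)$, **same features** |

Latent factors are a known source of hard instances for the Lasso, and Kelner et al. [2024] designed an efficient estimator for them. Explicit log-determinant penalties are known to help with correlated features in sparse Bayesian learning [Wipf, 2011]. Our example draws on both observations. The new point is that an unmodified optimizer generates such a penalty and provably benefits from it. To our knowledge, this is the first sample-complexity separation between NAG and HB that is caused by implicit regularization.

## 3 Preliminary

### 3.1 Problem setting

Let the smooth map $f:\mathbb R^p\to\mathbb R^n$ collect the predictions of a model on $n$ samples with labels $y$. We write
$$\Delta=f(\theta)-y,\qquad \ell=\tfrac12\|\Delta\|^2,\qquad J=Df(\theta),\qquad H=JJ^\top$$
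for the residual, the loss, the Jacobian and the NTK. Where $H\succ0$, let $J^+=J^\top H^{-1}$, and let $P=I-J^+J$ be the orthogonal projection onto $\ker J$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Label noise replaces the gradient at $\theta_k$ by $g_k=J_k^\top(\Delta_k+\sigma\xi_k)$, where the $\xi_k$ are independent and uniform on $\{\pm1\}^n$. For $\eta>0$ and $\beta\in[0,1)$, we set $m_0=0$ and iterate
$$m_{k+1}=\beta m_k+\eta g_k,\qquad \theta_{k+1}=\theta_k-m_{k+1}-\gamma(m_{k+1}-m_k).\tag{1}$$
Eliminating $m_k$ gives
$$\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta g_k-\gamma\eta(g_k-g_{k-1}).$$
Thus $\gamma=0$ is HB and $\gamma=\beta$ is NAG, and the last term is the gradient correction. We abbreviate
$$\tau=\frac{1-\beta}{\eta},\qquad \Lambda=\frac{2(1+\beta)}{(1+2\gamma)\eta},\qquad \omega=\beta-\gamma(1-\beta).$$

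### 3.2 Residual view of momentum methods

**High-resolution view.** Adding label noise to the residual equation of Liu et al. [2024] gives, for small $\eta$ and a frozen kernel,
$$\ddot\Delta+\sqrt\eta\,(\tau I+\gamma H)\dot\Delta+H\Delta=\sigma\eta^{1/4}H\cdot(\text{white noise}).$$
In an eigendirection of $H$ with eigenvalue $\lambda$, the stationary variance of the residual is $\sigma^2\lambda/(2(\tau+\gamma\lambda))$. It grows linearly in $\lambda$ for HB and saturates for NAG. This calculation is only motivation. Our proofs use its discrete counterpart.

**Discrete view.** Put
$$\zeta_k=(\Delta_k,J_km_k),\qquad \chi_k=\|P_km_k\|,\qquad \mu_k=\|m_k\|+\|m_{k+1}\|,$$
so that $\|\theta_{k+1}-\theta_k\|\le2\mu_k$. Define
$$A(H)=\begin{pmatrix}I-(1+\gamma)\eta H&-\omega I\\ \eta H&\beta I\end{pmatrix},\qquad B(H)=\begin{pmatrix}-(1+\gamma)\eta H\\ \eta H\end{pmatrix}.$$

**Lemma 1.** *If $0\prec\lambda I\preceq H_k\preceq\Lambda I$, then*
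$$\mu_k\le C\big(\chi_k+(\|\zeta_k\|+\sigma\sqrt n)/\sqrt\lambda\big).$$
*If also $H_{k+1}\succeq\lambda I$ and $J$ is $M$-Lipschitz on $[\theta_k,\theta_{k+1}]$, then*
$$\|\zeta_{k+1}-A(H_k)\zeta_k-\sigma B(H_k)\xi_k\|\le CM\mu_k^2,\qquad \chi_{k+1}\le\beta\chi_k+CM\mu_k^2/\sqrt\lambda .$$

Define the function $\rho$ on $[0,\Lambda)$ by
$$\rho(0)=0,\qquad \rho'(\lambda)=\frac{\Lambda+2\gamma\lambda}{2(\tau+\gamma\lambda)(\Lambda-\lambda)}.\tag{2}$$
It determines the exact stationary covariance of the linearized residual.

**Lemma 2.** *If $0\prec H\prec\Lambda I$, then $A=A(H)$ has spectral radius less than one. With $B=B(H)$, the upper left block of $\sum_{j\ge0}A^jBB^\top(A^j)^\top$ equals $H\rho'(H)$.*

Both lemmas are proved in Section A.1.

### 3.3 Sparse regression with a common factor

Let $d$ be even and larger than an absolute constant. Split the features into $\mathcal C=\{1,\dots,d/2\}$ and $\mathcal I=\{d/2+1,\dots,d\}$. For independent standard Gaussians $\mathsf z_0,\dots,\mathsf z_d$, set
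$$\mathsf x_j=\sqrt{1-1/d}\;\mathsf z_0+\mathsf z_j/\sqrt d\quad(j\in\mathcal C),\qquad \mathsf x_j=\mathsf z_j\quad(j\in\mathcal I).$$
Every feature has unit variance. An *$r$-sparse target* is a vector $w^*$ with at most $r$ nonzero entries and $\mathbb E\langle w^*,\mathsf x\rangle^2\le1$. The label is $\langle w^*,\mathsf x\rangle$.

Define $\tilde w\in\mathbb R^{d+1}$ by $\langle w,\mathsf x\rangle=\langle\tilde w,\mathsf z\rangle$. Then $\tilde w_j=w_j/\sqrt d$ on $\mathcal C$ and $\tilde w_j=w_j$ on $\mathcal I$. The test error is $\mathcal E=\|\tilde w-\tilde w^*\|^2$, and every target satisfies
$$\|w^*_{\mathcal I}\|_1\le\sqrt r,\qquad \|w^*\|_1\le\sqrt{rd}.\tag{3}$$

Let $x_j,z_j\in\mathbb R^n$ hold $n$ independent samples of $\mathsf x_j,\mathsf z_j$, divided by $\sqrt n$. They are the columns of matrices $X$ and $Z$, so that $Xw=Z\tilde w$ and $y=Xw^*$.

We train the diagonal linear network
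$$\theta=(u,v)\in\mathbb R^{2d},\qquad w_j=\tfrac12(u_j^2-v_j^2),\qquad f(\theta)=Xw.$$
Its NTK is $H=\sum_jb_jx_jx_j^\top$, where $b_j=u_j^2+v_j^2\ge2|w_j|$. We write $b_{\mathcal C}=\sum_{j\in\mathcal C}b_j$. We call $\theta$ *moderate* if all its squared entries lie in $[1/4,4]$.

The following facts about Gaussian matrices are standard.

**Lemma 3.** *Let $C\log d\le n\le cd$ and $s=\lfloor cn/\log d\rfloor\ge1$. With probability at least $1-3e^{-cn}$:*

1. *$0.9\|e\|^2\le\|Ze\|^2\le1.1\|e\|^2$ for all $2s$-sparse $e$* [Baraniuk et al., 2008].
2. *$\|e\|\le C\|e_{E^c}\|_1/\sqrt s$ for all $e\in\ker Z$ and $|E|\le s$. This is the recovery bound of* Candès [2008] *under item 1, applied to a signal with zero measurements.*
3. *$\sum_{j\in\mathcal I}|x_j^\top\nu|\ge d\|\nu\|/(5\sqrt n)$ for all $\nu\in\mathbb R^n$. This is the Gaussian form of the embedding of $\ell_2$ into $\ell_1$* [Figiel et al., 1977].

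All statements about this model are made on the event of Lemma 3. On it,
$$0.9\le\|x_j\|^2\le1.1,\qquad \|x_i-x_j\|^2\le\frac{2.2}d\ \ (i,j\in\mathcal C),\qquad XX^\top\succeq\frac{2d}{25n}I.\tag{4}$$
Every target below has a $2s$-sparse $\tilde w^*$, so also $\|y\|^2\le1.1$.

## 4 Main results

We first identify the two regularizers and then compare the test errors they lead to.

### 4.1 Implicit regularizers of HB and NAG

Let $\Gamma=\{\theta:\Delta=0,\ 0\prec H\prec\Lambda I\}$ be the manifold of stable interpolators. On $\Gamma$, consider the flow
$$\dot\phi=-P(\phi)\nabla R(\phi),\qquad R=\operatorname{tr}\rho(H).\tag{5}$$

**Theorem 1.** *Fix a smooth model, the hyper-parameters and $\theta_0$. Suppose that (1) with $\sigma=0$ converges to $\phi_0\in\Gamma$, and that the solution of (5) from $\phi_0$ exists in $\Gamma$ on $[0,T]$. Then, for every $t\in(0,T]$,*
$$\theta_{\lfloor2\tau t/\sigma^2\rfloor}\longrightarrow\phi(t)\quad\text{in probability as }\sigma\to0.$$
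*The regularizers of the two methods are*
$$R_{\rm HB}=-\frac{1+\beta}{1-\beta}\log\det\Big(I-\frac H\Lambda\Big),\tag{6}$$
$$R_{\rm NAG}=\frac{2\beta^2}{1+3\beta}\log\det\Big(I+\frac{\beta H}\tau\Big)-\frac{(1+\beta)(1+2\beta)}{1+3\beta}\log\det\Big(I-\frac H\Lambda\Big).\tag{7}$$

The proof is in Section A.2.

**Remark 1.** Eq. (6) is, up to scale, the regularizer of Damian et al. [2021]. The new formula is Eq. (7). If $\eta\to0$ with $\tau$ fixed, then
$$R_{\rm HB}\to\frac1{2\tau}\operatorname{tr}H,\qquad R_{\rm NAG}\to\frac12\log\det(I+H/\tau).$$
These agree to first order when the effective learning rate $1/\tau=\eta/(1-\beta)$ tends to zero, which is the regime of R. Wang et al. [2024]. They differ substantially when $\|H\|\gg\tau$. This is the regime in which momentum allows a larger effective step than gradient descent could take.

For the diagonal network, (5) is a mirror flow with a time-varying potential, similar to the one that Pesme et al. [2021] found for SGD. Along the flow, put
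$$S=4\rho'(H),\qquad q_j=x_j^\top Sx_j,\qquad G_j(t)=\int_0^tq_j .$$

**Lemma 4.** *For the diagonal network, let $\phi_0\in\Gamma$ have nonzero entries. Then the solution of (5) stays in $\Gamma$ for all $t\ge0$, and for some $\nu(t)\in\mathbb R^n$,*
$$u_j^2=u_j(0)^2e^{-G_j+x_j^\top\nu},\qquad v_j^2=v_j(0)^2e^{-G_j-x_j^\top\nu}.\tag{8}$$
*For every $\bar w$ with $X\bar w=y$, there is a finite $D_0$ such that, for all $t$,*
$$\max\Big\{\int_0^t\operatorname{tr}(SH),\ \sum_j(1+G_j(t))\,b_j(t)\Big\}\le D_0+2\sum_jG_j(t)|\bar w_j|.\tag{9}$$
*If $\phi_0$ is moderate, $\bar w=w^*$ and $r\log^2d\le d$, then $D_0\le Cd$.*

The proof is in Section A.3.

### 4.2 Generalization analysis of HB

**Theorem 2.** *Let $C\log d\le n\le cd$ and $w^*=\sqrt{d/2}\,(e_1-e_2)$, so that the zero predictor has test error $1$. Consider the flow (5) of HB with any $\eta>0$ and $\beta\in[0,1)$.*

1. *From every $\phi_0\in\Gamma$ with nonzero entries, $\liminf_{t\to\infty}\mathcal E(\phi(t))\ge1-C\sqrt{n/d}$.*
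2. *From every moderate $\phi_0\in\Gamma$, $\mathcal E(\phi(t))\ge1/4$ for all $t\ge0$.*

The proof is in Section A.4. The second statement shows that early stopping does not help. The case $\beta=0$ is gradient descent with label noise.

**Remark 2.** By linear programming duality and Lemma 3(3), some interpolator $\bar w$ satisfies
$$\|\bar w\|_1=\max\{y^\top\nu:\|X^\top\nu\|_\infty\le1\}\le C\sqrt n.\tag{10}$$
This also defeats the usual convex penalties. Let $\psi$ be even, convex and vanishing only at zero, and let $w$ minimize $\sum_j\psi(w_j)$ among interpolators. Superadditivity gives
$$\psi(\|w\|_\infty)\le\sum_j\psi(\bar w_j)\le\psi(\|\bar w\|_1).$$
Hence $\|w\|_\infty\le C\sqrt n$ and $\mathcal E\ge1-C\sqrt{n/d}$. This covers basis pursuit and minimum-norm interpolation. By Woodworth et al. [2020], it also covers the interpolator found by noiseless gradient flow from $\alpha\mathbf 1$, for every scale $\alpha>0$.

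### 4.3 Generalization analysis of NAG

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let*
$$Cr\log^3d\le n\le cd,\qquad 0<\eta\le c_0/d,\qquad \beta=1-40\sqrt r\,\eta .$$
*For every $r$-sparse target and every moderate interpolator $\phi_0$, the flow (5) of NAG satisfies*
$$\mathcal E(\phi(t))\le\frac{Cr\log^3d}{n}\qquad\text{for all }t\ge Cd.\tag{11}$$
*Suppose in addition that $\eta=c_0/d$ and $n\le d^{1/10}$, and run NAG from $\theta_0=\mathbf 1$. Then, for each $t\ge Cd$, the iterate $\theta_{\lfloor2\tau t/\sigma^2\rfloor}$ satisfies the same bound with probability tending to one as $\sigma\to0$.*

**Remark 3.** Take $r=2$ and $n=C\epsilon^{-1}\log^3d\le cd$. Give both methods the data of Theorem 2, the same moderate interpolator, and the hyper-parameters of Theorem 3. In the small-noise limit, NAG reaches test error $\epsilon$, while the error of HB never falls below $1/4$. The two runs differ only in the gradient correction. By Theorem 2, no other stable tuning of HB helps until $n=\Omega(d)$.

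**Remark 4.** The hard target needs large weights on two nearly collinear features. These weights create a single kernel eigenvalue of order $\sqrt d$. Under a trace penalty, this costs more than memorizing the sample, whose cost is $O(\sqrt n)$ by (10). Under a log-determinant it costs only $O(\log d)$. Theorem 3 is a separation, and does not assert that NAG is better on every distribution.

We prove Theorem 3 in three parts.

1. Firstly, the flow makes the log-determinant small while the weights on $\mathcal C$ are still large, and it later shrinks these weights to the correct scale.
2. Secondly, every interpolator with these two properties has small test error.
3. Finally, the noiseless iterates from $\mathbf 1$ converge to a moderate interpolator, so that Theorem 1 applies.

Throughout, $\tau=40\sqrt r$, $\beta\ge1/2$ and $c_0\le1/20$. A moderate point has $\|H\|\le8.8d<\Lambda/2$, so every moderate interpolator lies in $\Gamma$.

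**Lemma 5.** *In the setting of (11), assume that $\|H\|\le\Lambda/2$ on $[0,t]$. There is a time $t_1=cd$ such that the following hold at time $t$, with constants independent of $c_0$.*

1. *If $t\le t_1$, then $\sum_jb_j\le Cd$.*
2. *If $t\ge t_1$, then $\log\det(I+H/\tau)\le C\log d$.*
3. *Always $b_{\mathcal C}\le Cd$. If $t\ge Cd$, then $b_{\mathcal C}\le C\sqrt{rd}$.*

**Lemma 6.** *If an interpolator satisfies $\log\det(I+H/\tau)\le L$, and $5L+r+1\le s$, then*
$$\mathcal E\le\frac Cs\Big(\tau L+\frac{b_{\mathcal C}}{\sqrt d}\Big)^2 .$$

**Lemma 7.** *Under the additional assumptions of Theorem 3, NAG with $\sigma=0$ and $\theta_0=\mathbf 1$ converges to a moderate interpolator.*

The proofs are in Sections A.5–A.7.

*Proof of Theorem 3.* Let $T_*$ be the first time at which $\|H\|=\Lambda/2$. The lower bound on $n$ ensures that $5L+r+1\le s$ for $L=C\log d$. For $t_1\le t\le T_*$, Lemmas 5 and 6 therefore give $\mathcal E\le Cd$, and hence
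$$\|w_{\mathcal I}\|_1\le\sqrt d\,(1+\sqrt{\mathcal E})\le Cd.$$
By (8), we have $b_j\le2|w_j|+2|u_jv_j|\le2|w_j|+8$. Together with items 1 and 3 of Lemma 5, this shows that $\operatorname{tr}H\le C_1d$ up to time $T_*$, where $C_1$ does not depend on $c_0$. Since $\Lambda/2\ge2d/(3c_0)$, a small enough $c_0$ forces $T_*=\infty$.

For $t\ge Cd$, Lemmas 5 and 6 now give $\mathcal E\le Cr\log^2d/s$, which is (11). The claim about the iterates follows from Lemma 7, Lemma 4 and Theorem 1, after doubling the constant. ∎

## 5 Conclusion and Future Work

We have shown that the form of momentum changes which interpolator label noise selects. The kernel-dependent friction of NAG turns the trace penalty into a log-determinant, and this can reduce the sample complexity from linear to polylogarithmic in the dimension.

The results are theoretical, and they leave several questions. Firstly, like the analysis of Li et al. [2022], they concern a limit. We do not bound how small $\sigma$ must be, so we make no claim of polynomial running time. Secondly, we use full-batch gradients. Mini-batches add multiplicative noise, which changes the stationary covariance. Finally, Theorem 1 applies to smooth networks of any depth, and it would be useful to know what the log-determinant selects in matrix factorization and in nonlinear networks.

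## A Supplementary materials

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $m_k=P_km_k+J_k^+J_km_k$ and $\|J_k^+\|\le\lambda^{-1/2}$. Since $\eta\Lambda\le4$, also $\eta\|J_k\|\le4\lambda^{-1/2}$. These facts give the bound on $\mu_k$.

By (1), $\theta_{k+1}-\theta_k=-\omega m_k-(1+\gamma)\eta g_k$. Up to errors of norm at most $CM\mu_k^2$,
$$\Delta_{k+1}=\Delta_k+J_k(\theta_{k+1}-\theta_k),\qquad J_{k+1}m_{k+1}=J_km_{k+1}.$$
Substituting $J_kg_k=H_k(\Delta_k+\sigma\xi_k)$ gives the recursion for $\zeta_k$.

Finally, $P_kg_k=0$, so $P_km_{k+1}=\beta P_km_k$. The identity
$$P_{k+1}-P_k=P_{k+1}(J_k-J_{k+1})^\top(J_k^+)^\top-J_{k+1}^+(J_{k+1}-J_k)P_k$$
gives $\|P_{k+1}-P_k\|\le4M\mu_k/\sqrt\lambda$. The bound on $\chi_{k+1}$ follows. ∎

*Proof of Lemma 2.* After diagonalizing $H$, we may assume that $H=\lambda$ is a scalar. Put $h=\eta\lambda$. The trace of $A$ is $a_1=1+\beta-(1+\gamma)h$, and its determinant is $a_2=\beta-\gamma h$. The three numbers
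$$1-a_1+a_2=h,\qquad 1+a_1+a_2=2(1+\beta)(1-\lambda/\Lambda),\qquad 1-a_2=\eta(\tau+\gamma\lambda)$$
are positive. Hence both eigenvalues of $A$ lie in the open unit disc. Let $N$ be the product of these three numbers.

The required entry is the variance of the first coordinate $\Delta_k$ of the stationary solution of $\zeta_{k+1}=A\zeta_k+B\xi_k$. By the Cayley–Hamilton theorem,
$$\Delta_{k+1}=a_1\Delta_k-a_2\Delta_{k-1}-h\big((1+\gamma)\xi_k-\gamma\xi_{k-1}\big).$$
Thus $\Delta_k=-h((1+\gamma)F_k-\gamma F_{k-1})$, where $F$ is the stationary solution of $F_{k+1}=a_1F_k-a_2F_{k-1}+\xi_k$. The Yule–Walker equations give $\mathbb EF_k^2=(1+a_2)/N$ and $\mathbb EF_kF_{k-1}=a_1/N$. Therefore
$$\mathbb E\Delta_k^2=\frac{h^2\big(1+a_2+2\gamma(1+\gamma)h\big)}N=\frac{h^2(1+\beta)(1+2\gamma\lambda/\Lambda)}N=\lambda\rho'(\lambda).\qquad∎$$

### A.2 Proof of Theorem 1

Formulas (6) and (7) follow by integrating (2) with partial fractions. It remains to prove convergence.

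Put $\varepsilon=\sigma^2/(2\tau)$ and $\mathcal K=\phi([0,T])$. Choose $\varrho>0$ so small that the following hold on the closed $2\varrho$-neighborhood of $\mathcal K$:

- $0\prec H\prec\Lambda I$;
- the nearest-point projection $\pi$ onto $\Gamma$ is smooth;
- $\|\theta-\pi(\theta)\|=O(\|\Delta(\theta)\|)$.

In this proof, the constants in $O(\cdot)$ may depend on the model, the hyper-parameters, $T$ and this neighborhood. They do not depend on $\sigma$, $k$, the noise realization, or the number $\delta$ below.

**Step 1: confinement.** Define $\|\zeta\|_\theta^2=\sum_{j\ge0}\|A(H(\theta))^j\zeta\|^2$. By Lemma 2 and compactness, these norms depend smoothly on $\theta$ and are uniformly equivalent to the Euclidean norm. Moreover, $\|A(H(\theta))\zeta\|_\theta^2=\|\zeta\|_\theta^2-\|\zeta\|^2$.

Let $Y_k=\|\zeta_k\|_{\theta_k}+\chi_k$. By Lemma 1, there is $q<1$ such that
$$\mu_k=O(Y_k+\sigma),\qquad Y_{k+1}\le qY_k+O(\sigma+Y_k^2),\qquad \chi_{k+1}\le\beta\chi_k+O(\mu_k^2),\tag{12}$$
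whenever $\operatorname{dist}(\theta_k,\mathcal K)\le\varrho$ and $Y_k+\sigma$ is small.

Fix a small $\delta>0$. In the noiseless run, $g_k\to0$ and hence $m_k\to0$. So $Y_{k_0}+\|\theta_{k_0}-\phi_0\|<\delta$ at some step $k_0$. By continuity, the same holds for every noise realization once $\sigma$ is small.

Stop the process at the first $k\ge k_0$ with $\operatorname{dist}(\theta_k,\mathcal K)>\varrho$, or at $\lfloor T/\varepsilon\rfloor$ if that comes earlier. Up to this time, induction on (12) gives
$$Y_k\le\delta\Big(\frac{1+q}2\Big)^{k-k_0}+O(\sigma).$$
Consequently, for a deterministic $k_1=k_0+O(\log(1/\sigma))$, the iterates from $k_0$ to $k_1$ stay within $O(\delta+\sigma\log(1/\sigma))$ of $\phi_0$. From $k_1$ up to the stopping time,
$$\|\zeta_k\|+\|m_k\|=O(\sigma),\qquad \chi_k=O(\sigma^2).\tag{13}$$

**Step 2: motion along $\Gamma$.** We use an auxiliary sequence, as is customary for momentum methods [Ghadimi et al., 2015]. By (1), the point $\hat\theta_k=\theta_k-\frac{\omega}{1-\beta}m_k$ satisfies
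$$\hat\theta_{k+1}=\hat\theta_k-g_k/\tau .$$
Let $\pi_k=\pi(\hat\theta_k)$. In the rest of this proof, matrices without a time index are evaluated at $\pi_k$.

The vector $\hat\theta_k-\pi_k$ is normal to $\Gamma$ and has norm $O(\sigma)$. So (13) gives $P(\theta_k-\pi_k)=O(\sigma^2)$ and $J(\theta_k-\pi_k)=\Delta_k+O(\sigma^2)$. That is,
$$\theta_k-\pi_k=J^+\Delta_k+O(\sigma^2).$$

Fix a coordinate $i$. Let $\partial$ denote the derivative in the tangent direction $Pe_i$, and put $K=(\partial J)J^+$. Since $JPe_i=0$ and second derivatives are symmetric,
$$J_kPe_i=(\partial J)(\theta_k-\pi_k)+O(\sigma^2)=K\Delta_k+O(\sigma^2).$$
In particular, $Pg_k=O(\sigma^2)$.

Now $\hat\theta_{k+1}$ is the sum of $\pi_k$, a normal vector of norm $O(\sigma)$, and the tangent vector $-Pg_k/\tau$. The map $\pi$ is constant along short normal segments, and $D\pi(\pi_k)=P$. Hence $\pi_{k+1}=\pi_k-Pg_k/\tau+O(\sigma^3)$. In coordinates,
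$$(\pi_{k+1}-\pi_k)_i=-\frac1\tau(\Delta_k+\sigma\xi_k)^\top K\Delta_k+O(\sigma^3).\tag{14}$$

**Step 3: averaging.** We average (14) by the Poisson-equation method [Benveniste et al., 1990]. Let $\tilde K=\operatorname{diag}(K,0)$ and $W=\sum_{j\ge0}(A^j)^\top\tilde KA^j$. Then $W$ is a smooth function on $\Gamma$, and $W-A^\top WA=\tilde K$. By Lemma 2,
$$\operatorname{tr}(B^\top WB)=\operatorname{tr}\big(KH\rho'(H)\big)=\operatorname{tr}\big((\partial J)J^\top\rho'(H)\big)=\tfrac12(P\nabla R)_i .$$

Lemma 1 and (13) give $\zeta_{k+1}=A\zeta_k+\sigma B\xi_k+O(\sigma^2)$. Let $\mathbb E_k$ denote expectation over $\xi_k$ given the past. Then $U_k=\zeta_k^\top W(\pi_k)\zeta_k$ satisfies
$$\mathbb E_kU_{k+1}-U_k=-\Delta_k^\top K\Delta_k+\tfrac{\sigma^2}2(P\nabla R)_i+O(\sigma^3).$$
Combining this with (14), the increments of $(\pi_k)_i-U_k/\tau$ have size $O(\sigma^2)$ and conditional mean $-\varepsilon(P\nabla R)_i+O(\sigma^3)$.

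There are $O(\sigma^{-2})$ steps, and $U_k=O(\sigma^2)$. Doob's inequality for the stopped martingale part therefore yields
$$\pi_k=\pi_{k_1}-\varepsilon\sum_{j=k_1}^{k-1}(P\nabla R)(\pi_j)+\mathrm{err}_k,\qquad \mathbb E\max_k\|\mathrm{err}_k\|=O(\sigma).$$
The field $P\nabla R$ is Lipschitz on compact subsets of $\Gamma$. By the discrete Gronwall inequality, from $k_1$ up to the stopping time,
$$\|\theta_k-\phi(\varepsilon k)\|=O\Big(\delta+\sigma\log(1/\sigma)+\max_j\|\mathrm{err}_j\|\Big).$$
For small $\delta$, the right side is below $\varrho$ with probability tending to one. On that event the process is not stopped before $\lfloor T/\varepsilon\rfloor$. Letting $\sigma\to0$ and then $\delta\to0$ finishes the proof. ∎

### A.3 Proof of Lemma 4

Write $\bar X=[X,-X]$ and $a_i=\theta_i^2$, so that $J=\bar X\operatorname{diag}(\theta)$. We have $\partial R/\partial u_j=u_jq_j/2$, and likewise for $v_j$. The vector $P\nabla R-\nabla R$ lies in the range of $J^\top$. Thus, for some continuous $\nu'(t)\in\mathbb R^n$,
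$$\dot u_j=\tfrac12u_j(-q_j+x_j^\top\nu'),\qquad \dot v_j=\tfrac12v_j(-q_j-x_j^\top\nu').$$
Integration gives (8).

The function $R$ is non-increasing along the flow, $\rho\ge0$, and $\rho(\lambda)\to\infty$ as $\lambda\to\Lambda$. So $\|H\|$ stays bounded away from $\Lambda$, and both $\theta$ and $S$ stay bounded. By (8),
$$b_j\ge2|u_jv_j|=2|u_j(0)v_j(0)|e^{-G_j}.\tag{15}$$
Hence $\lambda_{\min}(H)$ is bounded away from zero on bounded time intervals. The solution therefore stays in a compact subset of $\Gamma$ on each such interval, and exists for all time.

Let $\bar a=2(\bar w_+,\bar w_-)$, where $\bar w_\pm$ are the positive and negative parts. Then $\bar X\bar a=2y=\bar Xa$. Consider the nonnegative divergence
$$D(a'\|a)=\sum_i\big(a_i'\log(a'_i/a_i)-a_i'+a_i\big).$$
Because $\bar X(a-\bar a)=0$, the terms containing $\nu$ cancel in the next two identities:
$$\frac d{dt}D(\bar a\|a)=\sum_i(a_i-\bar a_i)\frac{d}{dt}\log a_i=-\operatorname{tr}(SH)+2\sum_jq_j|\bar w_j|,$$
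$$D(\bar a\|a)+D(a\|a(0))-D(\bar a\|a(0))=\sum_i(a_i-\bar a_i)\log\frac{a_i}{a_i(0)}=-\sum_jG_j(b_j-2|\bar w_j|).$$
The inequality $x\log x\ge2x-e$ gives $D(a\|a(0))\ge\sum_jb_j-2\|\phi_0\|^2$. Both bounds in (9) follow, with $D_0=D(\bar a\|a(0))+2\|\phi_0\|^2$.

For moderate $\phi_0$ and $\bar w=w^*$, we have $\|\phi_0\|^2\le8d$, $\|\bar a\|_\infty\le2\sqrt d$ and $\|\bar a\|_1\le2\sqrt{rd}$. So $D_0\le24d+2\sqrt{rd}\log(8\sqrt d)\le Cd$. ∎

### A.4 Proof of Theorem 2

We use the bound
$$\mathcal E\ge\Big(\frac{w_1}{\sqrt d}-\frac1{\sqrt2}\Big)^2+\Big(\frac{w_2}{\sqrt d}+\frac1{\sqrt2}\Big)^2.\tag{16}$$

**Part 1.** Take $\bar w$ from (10). Put $\bar H=2\sum_j|\bar w_j|x_jx_j^\top$ and $L=\operatorname{tr}\bar H\le C\sqrt n$. We claim that $\limsup_{t\to\infty}\|H(t)\|\le L$. This is immediate if $\Lambda\le L$, so assume that $L<\Lambda$.

For HB, $\rho$ is convex and strictly increasing, with $\rho(0)=0$. Hence $\operatorname{tr}\rho(\bar H)\le\rho(L)$, and the matrix function $\operatorname{tr}\rho(\cdot)$ is convex. It follows that
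$$\operatorname{tr}\big(S(H-\bar H)\big)\ge4\big(R-\rho(L)\big).$$
By (9), the integral of the left side over $[0,t]$ is at most $D_0$. Since $R$ is non-increasing,
$$\rho(\|H(t)\|)\le R(t)\le\rho(L)+\frac{D_0}{4t},$$
which proves the claim. Finally, $|w_j|\le b_j/2\le\|H\|$ by (4), and (16) gives the result.

**Part 2.** For HB, $S$ is a constant multiple of $(I-H/\Lambda)^{-1}$. Rescale time to make this constant one, which leaves (8) and (9) unchanged. Then $S=I+SH/\Lambda$, so
$$\int_0^tS=tI+Q,\qquad Q\succeq0,\qquad \operatorname{tr}Q=\frac1\Lambda\int_0^t\operatorname{tr}(SH).$$

A moderate point has $H\succeq\frac12\sum_{j\in\mathcal C}x_jx_j^\top$. By (4), this gives $\Lambda>\|H(0)\|\ge cd$. Applying (9) with $\bar w=w^*$, we get
$$\operatorname{tr}Q\le C+C(t+\operatorname{tr}Q)/\sqrt d .$$
For large $d$, this yields $\operatorname{tr}Q\le C(1+t)$. Hence $0.9t\le G_j\le C(1+t)$ for all $j$. The second bound in (9) then gives $\sum_jb_j\le Cd$.

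By (8), $|x_j^\top\nu|\le G_j+\log(4b_j)\le G_j+4b_j$. Summing over $\mathcal I$ and using Lemma 3(3), we obtain $\|\nu\|\le C\sqrt n(1+t)$. Applying (8) once more,
$$u_1^2v_2^2\le16\,e^{-G_1-G_2+(x_1-x_2)^\top\nu}\le16\,e^{-1.8t+C\sqrt{n/d}\,(1+t)}\le16e,$$
where the last step uses $n\le cd$. Therefore
$$\min(w_1,-w_2)\le\tfrac12\min(u_1^2,v_2^2)\le4,$$
and (16) gives $\mathcal E\ge1/4$. ∎

### A.5 Proof of Lemma 5

Since $\|H\|\le\Lambda/2$ and $\gamma=\beta\ge1/2$, Eq. (2) gives
$$2(\tau I+H)^{-1}\preceq S\preceq16(\tau I+H)^{-1},\qquad \frac12\le\frac{R}{\log\det(I+H/\tau)}\le4.\tag{17}$$

**Bounds on the weights $q_j$.** By (4) and (17),
$$\frac{1.8}{\tau+\|H\|}\le q_j\le\frac{18}\tau\quad\text{for all }j,\qquad q_j\le2q_i+\frac{71}{d\tau}\quad(i,j\in\mathcal C).\tag{18}$$

Let $\hat x=\sum_{j\in\mathcal C}b_jx_j/b_{\mathcal C}$. Jensen's inequality gives $H\succeq b_{\mathcal C}\hat x\hat x^\top$, so $\hat x^\top(\tau I+H)^{-1}\hat x\le1/b_{\mathcal C}$. Also $\|x_j-\hat x\|^2\le2.2/d$ for $j\in\mathcal C$. Thus
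$$q_j\le C(1/b_{\mathcal C}+1/d)\qquad(j\in\mathcal C).\tag{19}$$
This is where the gradient correction matters: the penalty on the correlated features is small when their total weight is large.

Put $G=\min_{j\in\mathcal C}G_j(t)$. From (3), (18) and $\tau=40\sqrt r$, for large $d$,
$$2\sum_jG_j|w_j^*|\le0.9t+4\sqrt{rd}\,G+\frac{4t}{\sqrt d}\le t+4\sqrt{rd}\,G.$$
So (9) becomes
$$\max\Big\{\int_0^t\operatorname{tr}(SH),\ \sum_j(1+G_j)b_j\Big\}\le Cd+t+4\sqrt{rd}\,G.\tag{20}$$

**Items 1 and 2.** As long as $\max_{j\in\mathcal C}G_j\le1$, Eq. (15) gives $b_{\mathcal C}\ge d/(4e)$. Then (19) gives $q_j\le C/d$ on $\mathcal C$. Hence $\max_{j\in\mathcal C}G_j\le1$ up to a time $t_1=cd$. On this interval the right side of (20) is at most $Cd$, which proves item 1.

Now let $t\ge t_1$. Averaging the first bound in (20) over $[0,t_1]$ and using (17), we find a time $t_0\le t_1$ at which
$$\operatorname{tr}\big(H(\tau I+H)^{-1}\big)\le C.$$
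At that time $\|H\|\le Cd$, by item 1. Apply the inequality
$$\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)$$
to the eigenvalues of $H(t_0)/\tau$. This gives $\log\det(I+H(t_0)/\tau)\le C\log d$. Since $R$ is non-increasing, (17) carries this bound to time $t$, at the cost of a factor $8$.

**Item 3.** By (17) and (18), for every $j$,
$$\operatorname{tr}(SH)\ge\frac{2\|H\|}{\tau+\|H\|}\ge2-2\tau q_j .$$
Integrate this for the index that attains $G$, and compare with (20). For large $d$, we obtain
$$t\le C_2d+5\sqrt{rd}\,G\tag{21}$$
with an absolute constant $C_2$. Substituting (21) into the second bound of (20) gives
$$b_{\mathcal C}\le C\Big(\frac d{1+G}+\sqrt{rd}\Big).$$
This is always at most $Cd$. If $t\ge(C_2+5)d$, then (21) forces $G\ge\sqrt{d/r}$, and hence $b_{\mathcal C}\le C\sqrt{rd}$. ∎

### A.6 Proof of Lemma 6

Let $\Pi$ be the orthogonal projection onto the eigenvectors of $H$ with eigenvalue above $\tau$. Since $\log(1+x)\ge\min(x,1)\log2$ for $x\ge0$,
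$$\operatorname{rank}\Pi\le1.5L,\qquad \operatorname{tr}\big((I-\Pi)H\big)\le1.5\tau L.$$

Let $E=\{j\in\mathcal I:\|\Pi x_j\|^2\ge1/2\}$. For any $E'\subseteq E$ with $|E'|\le s$, Lemma 3(1) gives
$$|E'|/2\le\|\Pi Z_{E'}\|_F^2\le1.1\operatorname{rank}\Pi\le1.65L .$$
Since $s\ge5L+1$, this forces $|E|\le5L$.

For $j\in\mathcal I\setminus E$, we have $\|(I-\Pi)x_j\|^2\ge0.4$. The trace bound above therefore gives $\sum_{j\in\mathcal I\setminus E}b_j\le4\tau L$.

The vector $e=\tilde w-\tilde w^*$ lies in $\ker Z$. The set $E\cup\operatorname{supp}(w^*)\cup\{0\}$ has at most $s$ elements. Outside this set, $e$ has $\ell_1$ norm at most $2\tau L+b_{\mathcal C}/(2\sqrt d)$. Lemma 3(2) now bounds $\mathcal E=\|e\|^2$ as claimed. ∎

### A.7 Proof of Lemma 7

Here $c_0$ is already fixed, so constants may depend on it. Every point of the ball $\mathcal B=\{\theta:\|\theta-\mathbf 1\|\le1/2\}$ is moderate. By (4), $J$ is $2$-Lipschitz. With $\lambda=d/(25n)$ and $H_0=H(\mathbf 1)$, on $\mathcal B$ we have
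$$H\succeq\lambda I,\qquad \eta\|H\|\le1/2,\qquad \|A(H)-A(H_0)\|\le C/\sqrt d .$$

**A contracting norm.** Each eigenvalue $h$ of $\eta H_0$ lies in $[6\kappa,1/2]$, where $\kappa=\eta\lambda/6=\Theta(1/n)$. The corresponding $2\times2$ block of $A(H_0)$ has trace $(1+\beta)(1-h)$, determinant $\beta(1-h)$ and Frobenius norm at most $2$. For large $d$ we have $h>(1-\beta)^2$, so its eigenvalues are complex conjugates. Their modulus is $\sqrt{\beta(1-h)}\le1-3\kappa$.

Bring each block to complex Schur form and scale its second coordinate by $2/\kappa$. This reduces the off-diagonal entry to modulus at most $\kappa$. We obtain a norm with
$$\|\zeta\|\le\|\zeta\|_*\le Cn\|\zeta\|,\qquad \|A(H_0)\|_*\le1-2\kappa.$$
Since $n\le d^{1/10}$, it follows that $\|A(H)\|_*\le1-\kappa$ throughout $\mathcal B$.

**A Lyapunov function.** Put $\alpha_k=\|\zeta_k\|_*/\lambda$ and $\psi_k=\chi_k/\sqrt\lambda$. Initially $\alpha_0\le Cn^2/d$ and $\psi_0=0$. By Lemma 1, if $\theta_k\in\mathcal B$, then
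$$\|\theta_{k+1}-\theta_k\|\le C\sqrt\lambda\,(\alpha_k+\psi_k).\tag{22}$$
If also $\theta_{k+1}\in\mathcal B$, then
$$\alpha_{k+1}\le(1-\kappa)\alpha_k+Cn(\alpha_k^2+\psi_k^2),\qquad \psi_{k+1}\le\beta\psi_k+C(\alpha_k^2+\psi_k^2).$$

Let $V_k=C_3n^3\alpha_k+\psi_k/(1-\beta)$, where $C_3\ge1$ is chosen below. Note that $cd/\sqrt n\le(1-\beta)^{-1}\le Cd$. For large $d$ we therefore have $C_3n^4\le(1-\beta)^{-1}$, and so
$$V_{k+1}\le V_k-C_3n^3\kappa\,\alpha_k-\psi_k+\frac{C}{1-\beta}(\alpha_k^2+\psi_k^2),$$
with $C$ independent of $C_3$.

Suppose that $V_k\le V_0$. Then $\alpha_k\le\alpha_0$, and hence
$$\frac{\alpha_k}{1-\beta}\le Cn^2,\qquad \frac{\psi_k}{1-\beta}\le V_0=O(n^5/d).$$
Taking $C_3$ large and then $d$ large, we obtain
$$V_{k+1}\le V_k-\tfrac12(\alpha_k+\psi_k).\tag{23}$$

**Induction.** Suppose that $\theta_0,\dots,\theta_k\in\mathcal B$ and that (23) holds at all earlier steps. Then $V_k\le V_0$ and $\sum_{i\le k}(\alpha_i+\psi_i)\le3V_0$. By (22), the path up to $\theta_{k+1}$ has length at most
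$$C\sqrt\lambda\,V_0=O(n^{4.5}/\sqrt d)<1/2.$$
So $\theta_{k+1}\in\mathcal B$, and (23) holds at step $k$.

The whole path thus has finite length and stays in $\mathcal B$, so it converges to a moderate point. Since $\alpha_k\to0$, this point interpolates the data. ∎
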